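\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\T}{^{\mathrm{T}}}

\title{Short Proofs for Workspace Partitioning and Topology Discovery in Heterogeneous Multi-Agent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we simplify the proof of a result of Bakolas on Voronoi-like partitions of a compact convex planar domain by agents with different quadratic proximity metrics. The hypotheses are his: every agent is strictly the closest one to its own location, and a reference agent has a strictly smaller quadratic form, and no larger an additive constant, than each of the others. The result says that every cell other than the reference cell lies in an explicit ellipsoid, can be recovered by line searches, and is determined by the agents inside an explicit closed curve, among whom are all of its neighbors. We obtain the ellipsoid by evaluating one identity at one point. We obtain the confinement of the neighbors from one inequality, after recognizing the curve as a level set of the distance to the ellipsoid. The ellipsoid, the curve and the communication radius are unchanged. The original line search formulas and two auxiliary statements need corrections, which we supply and justify with a three-agent example.
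\end{abstract}

\section{Introduction}

Many coverage algorithms ask each agent of a network to compute its own cell in a Voronoi-like partition of the workspace. To do this with local information, the agent has to know in advance how far its cell may extend and how far away the agents that shape it may be. These questions are delicate when the agents use different quadratic proximity metrics, because a cell may then have holes or several components. Bakolas~\cite{bakolas} answered both by comparing every agent with a reference agent whose metric grows more slowly. The purpose of this work is to give a shorter and more elementary proof of his result.

\textit{Literature review:} Partitions of this type extend the anisotropic Voronoi diagrams of~\cite{labelle} and are also called generalized balanced power diagrams. Their planar edges and vertices are described in~\cite{jung}, their flat sections in~\cite{ballani}, and radial parametrizations of star convex anisotropic cells in~\cite{venkovic}. For standard Voronoi partitions, it is well known that a bound on a cell yields a bound on the positions of its neighbors, since a neighbor ties with the agent somewhere in the cell. This is the basis of the radius adjustment algorithm of~\cite{cortes}, and we use the same principle. We also borrow the idea, used in~\cite{yan}, that the boundary of a Minkowski sum of two ellipsoids becomes an offset surface once one summand is made round. The reference agent, the bounding sets and the line search are all due to~\cite{bakolas}, which contains the only earlier proof of the result that we know of.

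\textit{Statement of contributions:} The main result of~\cite{bakolas} is spread over several propositions, which we cite by their numbers in the arXiv version. Under the two assumptions of that paper, restated in Section~\ref{s:form}, we prove all four of its parts for every agent other than the reference agent.
\begin{enumerate}
\item The cell lies in an ellipsoid known in advance (Proposition~\ref{p:ell} below; Propositions 4 and 5 of~\cite{bakolas}).
\item Along each ray, the cell and its boundary are found by solving quadratic equations and testing signs (Proposition~\ref{p:ray}; Propositions 6--10 of~\cite{bakolas}).
\item The neighbors lie inside an explicit curve, and thus within an explicit communication radius (Proposition~\ref{p:nbr}; Propositions 11--14 of~\cite{bakolas}).
\item The agents within that radius suffice for the computation (Proposition~\ref{p:loc}; Proposition 15 of~\cite{bakolas} and the remark after it).
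\end{enumerate}
The simplification lies chiefly in parts 1 and 3, which have the two long proofs in~\cite{bakolas}. A block matrix and Schur complement calculation is replaced by the substitution $x=x_i$ in~\eqref{e:square}. A construction with a moving tangent ellipse and nested sublevel sets is replaced by the inequality~\eqref{e:key} and nearest point projection onto a fixed ellipse. No result of~\cite{bakolas} is used.

We depart from the printed statements in three places where they are false: the line search formulas omit certain points, a quantifier in Proposition~12 has to be changed, and an inclusion in Proposition~15 has to be reversed. We prove the corrected statements without any additional hypothesis.

\textit{Structure of the paper:} Section~\ref{s:form} fixes the setting. Section~\ref{s:part} treats the cell and Section~\ref{s:top} its neighbors. Section~\ref{s:ex} gives the example behind the corrections, and Section~\ref{s:con} concludes.

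\section{Preliminaries and Problem Formulation}\label{s:form}

\subsection{Notation}

The Euclidean norm is $|\cdot|$, and $\cB_\eta(x)$ is the closed Euclidean disk of radius $\eta$ about $x$. For symmetric matrices, $\bP\succ\bQ$ means that $\bP-\bQ$ is positive definite. If $\bP\succ\mathbf 0$, we put $|v|_{\bP}:=(v\T\bP v)^{1/2}$. Boundaries $\bd(\cdot)$ and interiors $\intr(\cdot)$ are taken in $\mathbb R^2$. We write $e_\theta:=[\cos\theta,\ \sin\theta]\T$ and set $\min\varnothing:=+\infty$. The set \emph{enclosed} by a closed curve consists of the curve and the bounded components of its complement.

\subsection{The Partitioning and Topology Discovery Problems}

Let $\cS\subset\mathbb R^2$ be compact and convex, and let $x_0,\dots,x_n\in\cS$ be distinct, with $n\ge1$. Agent $j$ is located at $x_j$ and has the proximity metric
\[
\delta_j(x):=|x-x_j|_{\bP_j}^2+\mu_j,\qquad x\in\mathbb R^2 .
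\]
Agent $0$ is the reference agent. The following assumptions hold throughout.

\begin{assumption}\label{a:1}
$\delta_j(x_j)<\delta_k(x_j)$ for all distinct $j,k\in\{0,\dots,n\}$.
\end{assumption}

\begin{assumption}\label{a:2}
$\bP_j\succ\bP_0\succ\mathbf 0$ and $\mu_j\ge\mu_0\ge0$ for all $j\in\{1,\dots,n\}$.
\end{assumption}

\begin{definition}
The lower envelope, the cell and the set of neighbors of agent $k$ are, respectively,
\begin{gather*}
\Delta_k:=\min_{j\ne k}(\delta_j-\delta_k),\qquad
\cV^k:=\{x\in\cS:\Delta_k(x)\ge0\},\\
\cN_k:=\{j\ne k:\bd(\cV^j)\cap\bd(\cV^k)\ne\varnothing\}.
\end{gather*}
\end{definition}

The cells are closed, and $x_k\in\cV^k$ by Assumption~\ref{a:1}. From now on, we fix $i\in\{1,\dots,n\}$.

\begin{problem}[Uncoupled partitioning]\label{pb:1}
Determine $\cV^i$ without computing any other cell.
\end{problem}

\begin{problem}[Topology discovery]\label{pb:2}
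From $\cS$ and the data of agents $i$ and $0$, find $\eta$ such that $x_j\in\cB_\eta(x_i)$ for every $j\in\cN_i$.
\end{problem}

\section{Analysis and Solution of the Partitioning Problem}\label{s:part}

\subsection{The Bounding Ellipsoid}

Put
\[
\bQ:=\bP_i-\bP_0\succ\mathbf 0,\qquad
c:=\bQ^{-1}(\bP_ix_i-\bP_0x_0),\qquad
\ell:=|c|_{\bQ}^2+\delta_0(0)-\delta_i(0).
\]
In~\cite{bakolas}, these are written $\bP_{i,0}$, $\bP_{i,0}^{-1}\chi_{i,0}$ and $\ell_{i,0}$. Let
\[
E_i:=\{x\in\mathbb R^2:|x-c|_{\bQ}^2\le\ell\},\qquad K_i:=E_i\cap\cS .
\]

\begin{proposition}\label{p:ell}
We have $\ell>0$, $\bd(E_i)=\{x:\delta_i(x)=\delta_0(x)\}$ and $\cV^i\subseteq K_i$.
\end{proposition}

\begin{IEEEproof}
Expanding both sides shows that
\begin{equation}\label{e:square}
\delta_0(x)-\delta_i(x)=\ell-|x-c|_{\bQ}^2 .
\end{equation}
At $x=x_i$ the left side is positive by Assumption~\ref{a:1}, so $\ell>0$ and $x_i\in\intr(E_i)$. The right side therefore vanishes exactly on $\bd(E_i)$. On $\cV^i$ the left side is nonnegative, so $\cV^i\subseteq E_i$.
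\end{IEEEproof}

\begin{remark}
The quadratic form studied through a Schur complement in the proof of~\cite[Prop.~4]{bakolas} equals $\ell-\delta_0(x_i)+\delta_i(x_i)$. By~\eqref{e:square}, it is the square $|x_i-c|_{\bQ}^2=|\bQ^{-1}\bP_0(x_0-x_i)|_{\bQ}^2$. It is thus semidefinite in $(x_i,x_0)$, rather than definite as asserted there, and this is all that is needed.
\end{remark}

\subsection{Parametrization of the Cell and Its Boundary}

We first identify the boundary of a cell in terms of its lower envelope.

\begin{proposition}\label{p:bd}
For every $k\in\{0,\dots,n\}$,
\[
\bd(\cV^k)=\{x\in\cS:\Delta_k(x)=0\}\cup\big(\cV^k\cap\bd(\cS)\big).
\]
\end{proposition}

\begin{IEEEproof}
Both sides lie in $\cV^k$ and contain $\cV^k\cap\bd(\cS)$, so consider $x\in\cV^k\cap\intr(\cS)$. If $\Delta_k(x)>0$, then $x\in\intr(\cV^k)$ by continuity. Otherwise $q:=\delta_j-\delta_k$ vanishes at $x$ for some $j\ne k$. If $x$ were interior to $\cV^k$, it would be a local minimizer of $q$, and hence a global one, since $q$ has degree at most two. But $q(x_j)<0$ by Assumption~\ref{a:1}.
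\end{IEEEproof}

The ray $\Gamma_\theta:=\{x_i+\rho e_\theta:\rho\ge0\}$ meets the compact convex set $K_i$ in a segment $[x_i,\overline x_\theta]$. Along it, for $j\ne i$,
\begin{equation}\label{e:quad}
(\delta_j-\delta_i)(x_i+\rho e_\theta)
=\rho^2e_\theta\T(\bP_j-\bP_i)e_\theta-2\rho\,e_\theta\T\bP_j(x_j-x_i)
+|x_j-x_i|_{\bP_j}^2+\mu_j-\mu_i .
\end{equation}
Positions enter~\eqref{e:quad} only through the differences $x_j-x_i$. Let $Z_\theta$ be the set of zeros of $\Delta_i$ on $[x_i,\overline x_\theta]$. Cut the segment at these zeros into closed pieces, and let $F_\theta$ be the union of the pieces at whose midpoints $\Delta_i$ is positive. If $\overline x_\theta=x_i$, the only piece is $\{x_i\}$.

\begin{proposition}\label{p:ray}
For every $\theta$, the set $Z_\theta$ has at most $2n$ points, each given by a root of one of the polynomials~\eqref{e:quad}, and
\begin{equation}\label{e:ray}
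\cV^i\cap\Gamma_\theta=Z_\theta\cup F_\theta,\qquad
\bd(\cV^i)\cap\Gamma_\theta=Z_\theta\cup\big(F_\theta\cap\bd(\cS)\big).
\end{equation}
The unions of these sets over $\theta\in[0,2\pi]$ are $\cV^i$ and $\bd(\cV^i)$, respectively.
\end{proposition}

\begin{IEEEproof}
Each of the $n$ polynomials~\eqref{e:quad} has a positive constant term by Assumption~\ref{a:1}, and hence at most two roots. Their minimum is $\Delta_i$, which gives the claim about $Z_\theta$. Between the endpoints of a piece, $\Delta_i$ is continuous and nonzero, so it has the sign that it takes at the midpoint. Since $\cV^i\subseteq K_i\subseteq\cS$, this proves the first formula. The second follows from the first and Proposition~\ref{p:bd}. Finally, the rays cover the plane.
\end{IEEEproof}

This solves Problem~\ref{pb:1}.

\begin{remark}\label{r:ray}
The midpoint test is that of~\cite[Prop.~8]{bakolas}. There, the two sets in~\eqref{e:ray} are given as $F_\theta$ and $G_\theta$, where $G_\theta$ consists of $F_\theta\cap\{\overline x_\theta\}$ and the points strictly inside the segment at which $\Delta_i$ changes sign. To compare the formulas, suppose that $x_i\in\intr(\cS)$. Then $F_\theta\cap\bd(\cS)\subseteq\{\overline x_\theta\}$ by convexity. Moreover, if $\overline x_\theta\in F_\theta\setminus\bd(\cS)$, then $\overline x_\theta\in\bd(E_i)$, and so $\overline x_\theta\in Z_\theta$. The second set in~\eqref{e:ray} is therefore $Z_\theta\cup G_\theta$. Since $G_\theta\subseteq F_\theta$, we recover both printed formulas exactly when $Z_\theta\subseteq G_\theta$. This condition can fail, as Section~\ref{s:ex} shows. If $x_i\in\bd(\cS)$, then $G_\theta$ also misses the boundary point $x_i$ whenever $\overline x_\theta\ne x_i$.
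\end{remark}

\section{Discovery of the Network Topology}\label{s:top}

Let
\[
\overline\delta_i:=\max_{\bd(K_i)}\delta_i=\max_{K_i}\delta_i,\qquad r:=\overline\delta_i-\mu_0 .
\]
The two maxima agree because $\delta_i$ is convex. Also $r>0$, because $K_i$ contains points of $[x_i,x_0]$ other than $x_i$, and at those points $\delta_i>\mu_i\ge\mu_0$. As in~\cite{bakolas}, let $\cA_i$ be the set enclosed by the curve
\begin{equation}\label{e:curve}
\cC_i(\phi):=c+\sqrt\ell\,\bQ^{-1/2}e_\phi
+\sqrt r\,\frac{\bP_0^{-1}\bQ^{1/2}e_\phi}{|\bP_0^{-1/2}\bQ^{1/2}e_\phi|},
\qquad\phi\in[0,2\pi],
\end{equation}
and let $\underline\eta_i:=\max_\phi|\cC_i(\phi)-x_i|$. These objects depend only on $\cS$ and on agents $i$ and $0$. We will describe them by means of the distance function
\[
d(z):=\min_{y\in E_i}|z-y|_{\bP_0}.
\]

We use the projection theorem~\cite[Ch.~A, Sec.~3.1]{hul}: for any inner product on $\mathbb R^2$, a point $z$ has exactly one nearest point $w$ in a nonempty closed convex set $E$, and $w\in E$ is characterized by $\langle z-w,y-w\rangle\le0$ for all $y\in E$. For a solid ellipse $E$ and $z\notin E$, this condition says that $w\in\bd(E)$ and that $z-w$ is an outward normal at $w$.

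\begin{proposition}\label{p:curve}
The closed curve $\cC_i$ is simple, and $\cA_i=\{z:d(z)\le\sqrt r\}$.
\end{proposition}

\begin{IEEEproof}
Take lengths, gradients and normals with respect to the inner product $u\T\bP_0v$. The point $w_\phi:=c+\sqrt\ell\,\bQ^{-1/2}e_\phi$ runs once around $\bd(E_i)$. The gradient of $|x-c|_{\bQ}^2$ at $w_\phi$ is
\[
2\bP_0^{-1}\bQ(w_\phi-c)=2\sqrt\ell\,\bP_0^{-1}\bQ^{1/2}e_\phi .
\]
Hence the fraction in~\eqref{e:curve} is the outward unit normal $\nu_\phi$, and $\cC_i(\phi)=w_\phi+\sqrt r\,\nu_\phi$.

By the projection theorem, $(\phi,t)\mapsto w_\phi+t\nu_\phi$ is a bijection from $[0,2\pi)\times(0,\infty)$ onto $\mathbb R^2\setminus E_i$, and $d(w_\phi+t\nu_\phi)=t$. Thus $\cC_i$ traces the level set $\{d=\sqrt r\}$ exactly once. A point with $d>\sqrt r$ escapes to infinity along its normal without meeting this set. A point with $d<\sqrt r$ cannot escape without meeting it, because $d$ is continuous and $d(z)\to\infty$ as $|z|\to\infty$.
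\end{IEEEproof}

We can now solve Problem~\ref{pb:2}. Define the set of candidate neighbors by
\begin{equation}\label{e:cand}
\widetilde\cN_i:=\{j\ne i:\ \delta_j(x)\le\overline\delta_i\text{ for some }x\in K_i\}.
\end{equation}

\begin{proposition}\label{p:nbr}
We have $\cN_i\subseteq\widetilde\cN_i$, and
\[
x_j\in\cA_i\subseteq\cB_\eta(x_i)\qquad\text{for all }j\in\widetilde\cN_i\text{ and all }\eta\ge\underline\eta_i .
\]
\end{proposition}

\begin{IEEEproof}
If $j\in\cN_i$, there is a point $x\in\cV^i\cap\cV^j\subseteq K_i$, and $\delta_j(x)=\delta_i(x)\le\overline\delta_i$. So $j\in\widetilde\cN_i$. For any $j\in\widetilde\cN_i$, with $x$ as in~\eqref{e:cand}, Assumption~\ref{a:2} gives
\begin{equation}\label{e:key}
d(x_j)^2\le|x-x_j|_{\bP_0}^2\le\delta_j(x)-\mu_0\le r .
\end{equation}
Hence $x_j\in\cA_i$ by Proposition~\ref{p:curve}. Finally, the disk $\cB_\eta(x_i)$ contains the curve $\cC_i$, and therefore the set that it encloses.
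\end{IEEEproof}

It remains to show that the other agents can be ignored. For $\cI\subseteq\{0,\dots,n\}\setminus\{i\}$, put $\Delta_i^{\cI}:=\min_{j\in\cI}(\delta_j-\delta_i)$.

\begin{proposition}\label{p:loc}
\begin{enumerate}
\item[i)] If $\cI\supseteq\cN_i$, then $\Delta_i^{\cI}=\Delta_i=0$ on $\bd(\cV^i)\setminus\bd(\cS)$.
\item[ii)] If $\cI\supseteq\widetilde\cN_i$, then $\Delta_i^{\cI}$ and $\Delta_i$ have the same sign (positive, zero or negative) at every point of $K_i$. Consequently, the line search of Proposition~\ref{p:ray} returns $\cV^i$ and $\bd(\cV^i)$ when it uses only the agents located in $\cA_i$, or only those in $\cB_\eta(x_i)$ for some $\eta\ge\underline\eta_i$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
i) At such a point $x$, Proposition~\ref{p:bd} gives $\Delta_i(x)=0$. Thus $\delta_j(x)=\delta_i(x)=\min_k\delta_k(x)$ for some $j\ne i$. Then $\Delta_j(x)=0$, so $x\in\bd(\cV^j)$ by the same proposition, and $j\in\cN_i\subseteq\cI$. Therefore $0=\Delta_i(x)\le\Delta_i^{\cI}(x)\le\delta_j(x)-\delta_i(x)=0$.

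ii) For $j\notin\cI\cup\{i\}$, we have $\delta_j>\overline\delta_i\ge\delta_i$ on $K_i$. Deleting positive terms from a minimum does not change its sign. The sets $Z_\theta$ and $F_\theta$ depend only on these signs, and both of the stated groups of agents contain $\widetilde\cN_i$ by Proposition~\ref{p:nbr}.
\end{IEEEproof}

\section{An Illustrative Example}\label{s:ex}

Take $\cS=[-7,7]^2$, $n=2$, $i=1$, $\mu_0=\mu_1=\mu_2=0$, and
\[
x_0=(-6,0),\quad x_1=(0,0),\quad x_2=(3,0),\qquad
\bP_0=\mathbf I,\quad\bP_1=4\mathbf I,\quad\bP_2=16\mathbf I .
\]
Both assumptions hold, and
\[
\delta_0(x)-\delta_1(x)=3\big(16-|x-(2,0)|^2\big),\qquad
\delta_2(x)-\delta_1(x)=12\big(|x-(4,0)|^2-4\big).
\]
Hence $K_1=E_1=\cB_4((2,0))$, and $\cV^1$ is the crescent obtained by removing the interior of $\cB_2((4,0))$ from $E_1$. Moreover, $\cN_1=\{0,2\}$, $\overline\delta_1=r=144$, $\cA_1=\cB_{16}((2,0))$ and $\underline\eta_1=18$. This network accounts for all three corrections.

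\textit{The line search.} For $\theta=0$, the set $F_\theta$ is the segment from $(0,0)$ to $(2,0)$, whereas the cell also contains $(6,0)$. For $\theta=\pi/6$, the polynomial~\eqref{e:quad} with $j=2$ is $12(\rho-2\sqrt3)^2$. The ray touches the removed disk at $(3,\sqrt3)\in\intr(E_1)$, which is a boundary point of the cell although $\Delta_1$ does not change sign there along the ray. The formulas of~\cite[Props.~8 and~9]{bakolas} omit the first point from the cell and the second from its boundary. Both points are retained in~\eqref{e:ray}.

\textit{The candidate neighbors.} In~\cite[Prop.~12]{bakolas}, the inequality in~\eqref{e:cand} is required for all $x\in\bd(K_i)$. This excludes the neighbor $j=2$, since $\delta_2((-2,0))=400>144$.

\textit{The reduced envelope.} In~\cite[Prop.~15]{bakolas}, the conclusion of Proposition~\ref{p:loc}\,i) is stated for $\cI\subseteq\cN_i$. For $\cI=\{0\}$, however, $\Delta_1^{\cI}=48$ at the boundary point $(2,0)$.

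\section{Conclusion}\label{s:con}

Under the assumptions of~\cite{bakolas}, we have reproved its partitioning and topology discovery result, with the same bounding sets and with three statements corrected. The reference agent plays two roles in the proof. As a competitor, it confines the cell to an ellipsoid through~\eqref{e:square}. As a common lower bound on the growth of the metrics, it confines the neighbors to a neighborhood of that ellipsoid through~\eqref{e:key}.

\end{document}
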